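# Optimal Sampling Distributions for Stein Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein importance sampling reweights the output of a $\Pi$-invariant Markov chain so as to minimise a kernel Stein discrepancy (KSD) to a target with density $p$. Wang et al. (2023) asked which $\Pi$, and which states, serve this purpose best. This paper answers both questions with sharp constants, for the Langevin–Stein and KGM–Stein kernels and for analytic dissipative targets in any fixed dimension $d$. To reach a small root mean square KSD $\varepsilon$ with the fewest states, one should sample from the density proportional to $\log_+^{d+1}\{p/(\varepsilon\max p)\}$. No stationary reversible Markov chain does asymptotically better, and any such chain that does as well has essentially this invariant distribution. The sample size is of order $\log(1/\varepsilon)^{3d/2+1}$, whereas the previously recommended $\Pi$ needs at least $\varepsilon^{-1+o(1)}$ states. For the typical error, the power $d+1$ in the density becomes $d$. We also prove a Zador theorem for KSD, whose constant is tied to sphere packing and is evaluated in dimensions 1, 8 and 24.

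## 1 Introduction

Stein importance sampling (Liu and Lee, 2017; Hodgkinson et al., 2020) turns a collection of states into an approximation of a target $P$, by choosing probability weights that minimise a KSD. The states need not be drawn from $P$, so their distribution $\Pi$ is a design parameter. Wang et al. (2023) posed the problem of choosing it. The optimal weights have no closed form, so they minimised the asymptotic variance of self-normalised importance sampling as a surrogate. This led them to $\mathrm d\Pi\propto\sqrt{k_P(x,x)}\,\mathrm dP$, where $k_P$ is the Stein kernel, and they proved that the resulting algorithm is consistent.

This paper solves the design problem for the optimal weights themselves. The optimal $\Pi$ is a truncated power of the *log*-density. It involves no derivatives and no normalisation constant, and it is the same for all of the kernels considered. Its use reduces the number of states required from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$.

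Section 2 sets out the task and reviews earlier work. Section 3 derives the optimal $\Pi$ and states the main results. Other samplers are measured against the optimum in Section 4, and limitations are discussed in Section 5. All proofs are in the Supplement.

## 2 Background

Let $P$ have a positive density $p$ on $\mathbb R^d$, and let $D_P(Q)$ measure the error of an approximation $Q$. Given states $x_1,\dots,x_n$, let $P_n^\star$ minimise $D_P$ over the probability measures supported on these states. We ask how the states should be placed, or sampled, to make $D_P(P_n^\star)$ small.

### 2.1 Wasserstein Divergence

For the $r$-Wasserstein divergence the answer is classical. Zador's theorem expresses the minimal error asymptotically through a universal constant and an explicit integral of $p$. Optimal states are asymptotically distributed in proportion to $p^{d/(d+r)}$ (Graf and Luschgy, 2000, Theorems 6.2 and 7.5). Coste and Goldman (2026) find the same tempered density in their analysis of self-normalised importance sampling. We seek results of this precision for KSD.

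### 2.2 Kernel Discrepancies

Fix $\beta\in(0,1)$ and a positive definite matrix $\Sigma$. Write $\|z\|_\Sigma^2=z^\top\Sigma^{-1}z$ and $\kappa(x,y)=(1+\|x-y\|_\Sigma^2)^{-\beta}$. From now on $D_P$ is the KSD
$$
D_P(Q)=\sup\Big\{\int S_Ph\,\mathrm dQ:\ \|h\|_{\mathcal H(\kappa')^d}\le1\Big\},\qquad S_Ph=\frac1p\nabla\cdot(pMh),
$$
where $\mathcal H(\kappa')$ is the reproducing kernel Hilbert space of $\kappa'$. We treat the two families used in the benchmark of Wang et al. (2023).

- The *Langevin–Stein* kernel (Gorham and Mackey, 2017) has $M=1$ and $\kappa'=\kappa$.
- The *KGM–Stein* kernel of order $s\ge1$ (Kanagawa et al., 2022) has $M=\omega^{s-1}$ and $\kappa'=\kappa+\kappa_{\rm lin}$. Here $\omega(x)=(1+\|x-x_\star\|_\Sigma^2)^{1/2}$ for a fixed $x_\star$, and $\kappa_{\rm lin}(x,y)=\{1+(x-x_\star)^\top\Sigma^{-1}(y-x_\star)\}/\{\omega(x)\omega(y)\}$.

Several upper bounds on $D_P(P_n^\star)$ are available. Li et al. (2024) obtain $O(n^{-1/2})$ for Markov chains and $o(n^{-1/2})$ for independent states, and they compress the result to polylogarithmically many points. Building on Hayakawa et al. (2022), Hayakawa (2026) obtains rates close to $n^{-1}$ for samples from $P$ when the kernel has exponential spectral decay.

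The closest result on sampling design is due to Neumayer et al. (2026). They show that $O(N\log N)$ independent nodes from a Lewis density support a positive rule that is exact on a given $N$-dimensional space, and they deduce error bounds in terms of the spectrum of the kernel. Their density is defined implicitly, and their notion of optimality is a worst case over kernels. For signed weights, see Bach (2017) and Briol et al. (2017). These works do not identify the best $\Pi$ for a given Stein kernel and target.

In one dimension, optimal quadrature for Hardy spaces has long been studied through Blaschke products and potential theory (Andersson and Bojanov, 1984; Sugihara, 1997; Tanaka et al., 2017). That literature is the nearest precedent for Theorem 3 below.

### 2.3 Band-Limited Quadrature

Our universal constants come from a problem that involves neither $P$ nor the kernel. Write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,\mathrm dx$ and $\mu(f)=\int f\,\mathrm d\mu$. Throughout, $\pi$ denotes the number and $|E|$ the volume of a set $E$.

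Let $\mathcal B_\Omega$ be the space of real, continuous, integrable $f$ with $\hat f(\xi)=0$ for $|\xi|>\Omega$. Let $\mathcal M_\Omega$ be the set of positive Radon measures with
$$
\mu(f)=\int f\,\mathrm dx\qquad\text{for all }f\in\mathcal B_\Omega .
$$
Put $\mathcal B=\mathcal B_1$ and $\mathcal M=\mathcal M_1$. Call an open set $E$ *unavoidable* if $\mu(E)>0$ for every $\mu\in\mathcal M$, and define
$$
\tau_d=\inf\{|E|:E\text{ unavoidable}\},\qquad
\rho_d=\sup_{R>0}\frac{\sigma(R)}{R^d},\qquad
\sigma(R)=\min_{\mu\in\mathcal M}\#\big(\operatorname{supp}\mu\cap(0,R)^d\big).
$$
Thus $\tau_d$ is the least volume of a hole that rules out exact positive quadrature, and $\rho_d$ is the least density of nodes that permits it.

Extremal problems of the first kind go back to Logan (1983) and Babenko (1984). Equally weighted members of $\mathcal M$ are known as stealthy configurations. See Ghosh and Lebowitz (2018) for their holes, and Cohen et al. (2026) for the extremal configurations in dimensions 8 and 24.

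## 3 Methodology

Let $U=\log(\max p)-\log p$, so that $\min U=0$. Accuracy is measured on the scale $L=\log(1/\varepsilon)$. All limits are taken as $L\to\infty$, with $d$, $P$ and the kernel fixed.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $\|\nabla^2U\|\le\Lambda<\infty$. There are $b,B>0$ such that $(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge b|x-y|^2$ whenever $|x-y|\ge B$.

**Assumption 2.** The density $p$ extends holomorphically to $\{x+iy:\|y\|_\Sigma<1/2\}$, and there $|p(x+iy)|\le Cp(x)$ for a constant $C$.

Assumption 1 is the usual requirement of a Lipschitz score and distant dissipativity. It follows from the conditions of Wang et al. (2023, Theorem 1). Assumption 2 is needed only for the upper bounds.

Both assumptions hold for Gaussian targets, finite Gaussian mixtures with a common covariance, and probit regression with a Gaussian prior. They also hold for logistic regression with a Gaussian prior if every covariate vector $a$ satisfies $a^\top\Sigma a<4\pi^2$.

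### 3.1 Selecting $\Pi$

This subsection is heuristic, and the proofs do not rely on it.

A wave packet of frequency $\Omega$ has norm about $e^{\pi\Omega}$ in $\mathcal H(\kappa)$ when $\Sigma$ is the identity. Failing to integrate that frequency near $x$ therefore contributes about $e^{-U(x)-\pi\Omega}$ to the KSD. Non-negative weights can prevent this unless the states leave a hole of volume at least $\tau_d/\Omega^d$. If the states have intensity $\iota=n\,\mathrm d\Pi/\mathrm dx$, such a hole has probability about $\exp\{-\tau_d\,\iota(x)/\Omega^d\}$.

For the $m$th moment of the KSD to be at most $e^{-mL}$, we then need
$$
\tau_d\,\iota(x)/\Omega^d+m\{U(x)+\pi\Omega\}\ge mL\qquad\text{for all }x\text{ and }\Omega .
$$
For $t>0$,
$$
\max_{\Omega>0}\ \Omega^d(t-\pi\Omega)=c_d\,t^{d+1},\qquad c_d=\frac{d^d}{(d+1)^{d+1}\pi^d},\tag{1}
$$
with the maximum attained at $\Omega=dt/\{(d+1)\pi\}$. The smallest admissible intensity is thus $\iota=(mc_d/\tau_d)(L-U)_+^{d+1}$.

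This leads to the following definitions, for $a\in\{d,d+1\}$:
$$
\Pi_{L,a}(\mathrm dx)\propto(L-U(x))_+^a\,\mathrm dx,\qquad
N_a(L)=\frac1{\pi^d\sqrt{\det\Sigma}}\int(L-U(x))_+^a\,\mathrm dx .
$$
Under Assumption 1, $N_a(L)\asymp L^{a+d/2}$.

### 3.2 Illustration

For $P=\mathcal N(0,\Sigma)$, the distribution $\Pi_{L,a}$ has density proportional to $(2L-\|x\|_\Sigma^2)_+^a$, and
$$
N_a(L)=\Big(\frac2\pi\Big)^{d/2}\frac{\Gamma(a+1)}{\Gamma(a+1+d/2)}\,L^{a+d/2}.
$$
So $\Pi_{L,a}$ is compactly supported, yet wider than $P$ by a factor of order $\sqrt L$. For $d=1$ the results below take the following form.

| Criterion | Optimal distribution of states | Asymptotic number of states |
|---|---|---|
| Random states, mean square KSD | $\Pi_{L,2}$ | $\frac{8\sqrt2}{15\pi}L^{5/2}$ |
| Random states, typical KSD | $\Pi_{L,1}$ | $\frac{2\sqrt2}{\pi}L^{3/2}\log L$ |
| Freely chosen states | $\Pi_{L,1}$ | $\frac{4\sqrt2}{3\pi}L^{3/2}$ |

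### 3.3 Theoretical Guarantees

The number $n$ of states and their joint law may depend arbitrarily on $L$. We say that the states *reach level $L$*

- *in $m$th mean*, if $\mathbb E[D_P(P_n^\star)^m]^{1/m}\le e^{-L+o(L)}$;
- *in probability*, if $\mathbb P\{D_P(P_n^\star)\le e^{-(1-\delta)L}\}\to1$ for every $\delta>0$.

For deterministic states the two notions coincide. To compare sampling distributions, partition $\mathbb R^d$ into *cells* $I=\Sigma^{1/2}(z+[0,1)^d)$, $z\in\mathbb Z^d$, and put $\|\nu\|_\square=\sum_I|\nu(I)|$.

In each of the following theorems, part (i) uses Assumptions 1 and 2. Parts (ii) and (iii) use only Assumption 1.

**Theorem 1 (Optimal $\Pi$ for the mean error).** *Fix $m>0$ and let*
$$
n_m(L)=\frac{m\,d^d}{(d+1)^{d+1}\,\tau_d}\,N_{d+1}(L).
$$

*(i) If $n\ge(1-o(1))\,n_m(L)$, then $n$ independent samples from $\Pi_{L,d+1}$ reach level $L$ in $m$th mean.*

*(ii) Let $x_1,\dots,x_n$ be a stationary Markov chain, reversible with respect to a distribution $\Pi$. Both $\Pi$ and the transition kernel may depend on $L$. If the states reach level $L$ in $m$th mean, then $n\ge(1-o(1))\,n_m(L)$.*

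*(iii) If in addition $n\sim n_m(L)$ in (ii), then $\|\Pi-\Pi_{L,d+1}\|_\square\to0$.*

The case $m=2$ is the mean square criterion that motivated Wang et al. (2023). Part (ii) covers independent sampling and every stationary Metropolis–Hastings chain, with no regularity condition on $\Pi$. In terms of the sample size, the best error attainable in this class is $\exp\{-(1+o(1))L_n\}$, where $n_m(L_n)=n$. In particular,
$$
L_n\asymp n^{2/(3d+2)}.
$$

The mean error is dominated by rare, large holes. The typical error is smaller, and it has a different optimiser.

**Theorem 2 (Optimal $\Pi$ for the typical error).** *Let $n_0(L)=\tau_d^{-1}N_d(L)\log N_d(L)$.*

*(i) If $n\ge(1-o(1))\,n_0(L)$, then $n$ independent samples from $\Pi_{L,d}$ reach level $L$ in probability.*

*(ii) If $n$ independent samples from any $\Pi$, which may depend on $L$, reach level $L$ in probability, then $n\ge(1-o(1))\,n_0(L)$.*

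*(iii) If in addition $n\sim n_0(L)$ in (ii), then $\|\Pi-\Pi_{L,d}\|_\square\to0$.*

The third result is the counterpart for KSD of the two classical theorems in Section 2.1.

**Theorem 3 (Optimal states).** *Let $n_\star(L)=\rho_dN_d(L)$.*

*(i) There are $(1+o(1))\,n_\star(L)$ deterministic states that reach level $L$.*

*(ii) If deterministic states $x_1,\dots,x_n$ reach level $L$, then $n\ge(1-o(1))\,n_\star(L)$.*

*(iii) If in addition $n\sim n_\star(L)$ in (ii), then $\|\frac1n\sum_i\delta_{x_i}-\Pi_{L,d}\|_\square\to0$.*

To describe the constants, let $v_d$ be the volume of a ball of radius $1/2$. Let $\Delta_d^{\rm lat}$ be the greatest density of a lattice sphere packing, and $\Delta_d^{\rm LP}$ the linear programming bound of Cohn and Elkies (2003).

**Proposition 1.** *For every $d$, we have $1\le\tau_d<\infty$ and $v_d/\Delta_d^{\rm LP}\le\rho_d\le v_d/\Delta_d^{\rm lat}$. Moreover,*
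$$
\tau_1=\rho_1=1,\qquad\rho_8=2^{-4},\qquad\rho_{24}=2^{-24}.
$$

A recent preprint (OpenAI, 2026) gives a computer-assisted proof that $\Delta_2^{\rm LP}=\Delta_2^{\rm lat}$. Granting that result, $\rho_2=\sqrt3/2$.

## 4 Benchmarking Against the Optimum

Theorem 1 provides a yardstick for other samplers. A standard Markov chain comes within a constant factor of it. A fixed $\Pi$, of the kind sought by Wang et al. (2023), cannot do so, although it can come arbitrarily close to the optimal exponent.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and consider reaching level $L$ in $m$th mean.*

*(a) Random walk Metropolis with target $\Pi_{L,d+1}$ and proposal $\mathcal N(x,L\Sigma)$, started anywhere in $\{U<L\}$, needs $O(n_m(L))$ steps.*

*(b) If $\Pi$ does not depend on $L$, then stationary $\Pi$-reversible chains need $n/n_m(L)\to\infty$. For independent samples from a fixed Student distribution with $\alpha>0$ degrees of freedom, $O(L^{\alpha/2}n_m(L))$ states suffice.*

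*(c) If every state has marginal law $P$, or marginal law proportional to $\sqrt{k_P(x,x)}\,\mathrm dP$, then $n\ge e^{L-o(L)}$ states are needed, even to reach level $L$ in probability.*

## 5 Discussion

For the kernels studied here, the error of Stein importance sampling is governed by holes in the sample. The variance of the importance weights plays no role at leading order. This explains why the optimal $\Pi$ follows the log-density, and why it does not depend on the order of the KGM–Stein kernel.

The results have several limits. They are asymptotic in fixed dimension, and the compactness arguments give no explicit $o(L)$ terms. They count states, and do not address the cost or conditioning of the quadratic program. They concern KSD and do not imply optimality in a Wasserstein distance. The constant $\tau_d$ is characterised in every dimension but evaluated only for $d=1$.

Reversibility cannot be dropped from Theorem 1(ii), since a chain that cycles through the states of Theorem 3 is more efficient. It would be interesting to know how much of that gain a practical non-reversible sampler can recover.

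# Supplement

Appendix A collects background, Appendix B proves the theorems and Corollary 1, and Appendix C proves Proposition 1. The letters $c,C$ denote positive constants. They may depend on $P$, on the kernel, and on parameters that are fixed before $L\to\infty$.

## A Mathematical Background

### A.1 Stein Kernels

The substitution $x=\Sigma^{1/2}x'$, $h'(x')=\Sigma^{-1/2}h(\Sigma^{1/2}x')$ preserves both assumptions and changes $D_P$ by at most a constant factor. Such factors do not affect our statements, so **we take $\Sigma$ to be the identity**.

Under Assumption 1, $U(x)\asymp|x|^2$ for large $|x|$, and $U$ increases along rays outside a ball. Since $U\ge0$, we also have $|\nabla U|^2\le2\Lambda U$. We use the following published result.

> (Gorham and Mackey, 2017, Theorem 8.) Under Assumption 1, for the Langevin–Stein kernel, $D_P(Q_k)\to0$ implies that $Q_k\to P$ weakly.

The spectral density of $\kappa$ is $\hat\kappa(\xi)=c|\xi|^{\beta-d/2}K_{d/2-\beta}(2\pi|\xi|)$, where $K$ is the modified Bessel function, and $\|h\|^2_{\mathcal H(\kappa)}=\int|\hat h|^2/\hat\kappa$ (see Wendland, 2005, Chapters 8 and 10). The asymptotics of $K$ give
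$$
\frac1{\hat\kappa(\xi)}\le C(1+|\xi|)^{d+1}e^{2\pi|\xi|},\qquad\int\hat\kappa(\xi)e^{4\pi r|\xi|}\,\mathrm d\xi<\infty\quad(r<\tfrac12).\tag{2}
$$

By (2) and the Cauchy–Schwarz inequality, functions in the unit ball of $\mathcal H(\kappa)$ extend holomorphically to $\{x+iy:|y|<1/2\}$. They are uniformly bounded on $|y|\le r$ for each $r<1/2$. The function $M$ and the $d+1$ features of $\kappa_{\rm lin}$ are holomorphic on this tube, with polynomial growth.

Let $u=p$, or $u=pS_Ph=\nabla\cdot(pMh)$ with $\|h\|_{\mathcal H(\kappa')^d}\le1$. Under Assumption 2,
$$
|u(x+iy)|\le C_r(1+|x|)^Cp(x)\qquad(|y|\le r<\tfrac12).\tag{3}
$$
This follows from Cauchy's estimate on discs of radius $c_r/(1+|x|)$, since $p$ varies by a bounded factor over that distance. In particular $\int pS_Ph=0$. Under Assumption 1 alone, $D_P(\delta_x)=\sqrt{k_P(x,x)}\le C(1+|x|)^C$.

### A.2 Band-Limited Functions

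Fix a non-zero Schwartz function $\varphi\ge0$ in $\mathcal B_{1/2}$, for instance a square. We need four standard facts.

**(F1)** For each $q>d$ there is $\psi_q\in\mathcal B$ with $\int\psi_q=1$ and $\psi_q(x)\asymp(1+|x|)^{-q}$. It is a multiple of $\varphi*(1+|\cdot|)^{-q}$.

**(F2)** Every $f\in\mathcal B_2$ is real-analytic and equals its convolution with a fixed Schwartz function. Hence $\|f\|_\infty+\|\nabla f\|_\infty\le C\|f\|_1$. For $\Omega\le2$, the closed $L^1$ unit ball of $\mathcal B_\Omega$ is therefore compact under locally uniform convergence. Also, $\mu(|f|)\le C\|f\|_1$ whenever $\mu$ gives uniformly bounded mass to unit balls.

**(F3)** A positive tempered measure $\mu$ lies in $\mathcal M$ if and only if $\hat\mu=\delta_0$ on the open unit ball. Indeed, testing this identity against translates of $\varphi$ bounds the mass of every unit ball by a constant depending only on $d$. Schwartz functions with spectrum in the open ball are $L^1$-dense in $\mathcal B$, so (F2) gives the claim. The same mass bound shows that $\mathcal M$ is vaguely compact.

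The set $\mathcal M$ is translation invariant, and $\mathcal M_\Omega$ is obtained from it by scaling. For $\Omega\ge1$ we have $\mathcal M_\Omega\subset\mathcal M$.

**(F4)** If $f\in\mathcal B$ and $\int f>0$, then $\{f>0\}$ is unavoidable. For $f_0=2\psi_{d+2}-\psi_{d+1}$ we have $\int f_0=1$, and $\{f_0>0\}$ is bounded. Every unavoidable set $E$ contains a bounded one, because the open sets $\{\mu:\mu(E\cap\{|x|<R\})>0\}$, $R>0$, cover the compact set $\mathcal M$.

## B Proofs of the Main Results

The proofs rest on three lemmas. Lemma 1 bounds the KSD from below in terms of a single local defect. Lemma 2 glues local quadrature rules into an approximation of $P$. Lemma 3 reduces the existence of a local rule to the absence of holes of finitely many shapes.

### B.1 The Cost of a Local Defect

**Lemma 1.** *Let Assumption 1 hold. Fix $\delta\in(0,1)$, $R>0$ and an unavoidable set $E$. For all large $L$, the following holds for every $x$ with $U(x)\le L$, every $\Omega\in[\delta L,L]$ and every finitely supported probability measure $Q$. If $\operatorname{supp}Q$ misses $x+E/\Omega$, or has fewer than $\sigma(R)$ points in $x+(0,R/\Omega)^d$, then*
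$$
D_P(Q)\ge\exp\{-U(x)-\pi\Omega-\delta L\}.
$$

*Proof.* We first reduce to the Langevin–Stein kernel. For a KGM–Stein kernel, let $\tilde p\propto pM$ and $\tilde Q=MQ/Q(M)$. We have $M\ge1$, and the unit ball of $\mathcal H(\kappa)$ lies in that of $\mathcal H(\kappa')$. So $D_P(Q)$ is at least the Langevin KSD from $\tilde Q$ to $\tilde P$. The potential of $\tilde P$ satisfies Assumption 1 and is at most $U+C$, and $\tilde Q$ has the same support as $Q$. The Langevin case, with $L+C$ and $\delta/2$, thus gives the result.

Suppose the Langevin case fails along a sequence $L\to\infty$, with $x$, $\Omega$ and $Q$ depending on $L$. We shall magnify $Q$ about $x$ and obtain a member of $\mathcal M$ in the limit.

*Step 1: a localised Stein identity.* Put $\lambda=1+\Lambda+4\Lambda/\delta$. For $t$ on the segment from $0$ to $x$, define
$$
G_t(y)=\exp\Big\{U(t)+\nabla U(t)\cdot(y-t)-\tfrac\lambda2|y-t|^2\Big\},\qquad Z(t)=Q(G_t),\qquad\nu_t=\frac{G_tQ}{Z(t)},
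$$
and $V_t(y)=\nabla U(t)-\nabla U(y)-\lambda(y-t)$. Then
$$
|V_t(y)|\le C|y-t|,\qquad V_t(y)\cdot(y-t)\le-|y-t|^2 .
$$

On the segment, $U(t)\le U(x)+C$. The function $G_t$ is a translate of $e^{-\lambda|y|^2/2}$, centred at $t+\nabla U(t)/\lambda$, multiplied by
$$
\exp\{U(t)+|\nabla U(t)|^2/(2\lambda)\}\le Ce^{U(x)+\delta L/4}.
$$
By (2), the product of such a translate with $e^{2\pi i\xi\cdot y}$ has norm at most $C(1+|\xi|)^Ce^{\pi|\xi|}$.

Now let $f(y)=y_i-t_i$, or let $f\in\mathcal B_\Omega$ with $\|f\|_1\le1$. Using (2) directly in the first case, and Fourier inversion in the second, we get
$$
\|G_tf\|_{\mathcal H(\kappa)}\le L^Ce^{U(x)+\pi\Omega+\delta L/4}.
$$
Take $h$ equal to $G_tf$ times a unit vector in the definition of $D_P$. Provided $Z(t)\ge e^{-\delta L/4}$, this gives, for large $L$,
$$
|\nu_t(\nabla f+fV_t)|\le\frac{D_P(Q)\,\|G_tf\|_{\mathcal H(\kappa)}}{Z(t)}\le e^{-\delta L/3}.\tag{4}
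$$

*Step 2: the proviso holds on the whole segment.* Suppose it holds at $t$. Take the $i$th component of (4) with $f=y_i-t_i$, and sum over $i$. This yields
$$
\int|y-t|^2\,\mathrm d\nu_t(y)\le d+1.\tag{5}
$$
Since $\nabla\log Z(t)=(\nabla^2U(t)+\lambda\,\mathrm{Id})\int(y-t)\,\mathrm d\nu_t(y)$, it follows that $|\nabla\log Z(t)|\le C$.

We have $D_P(Q)\to0$, so the theorem of Gorham and Mackey gives $Z(0)\to P(G_0)>0$. The segment has length $O(\sqrt L)$. By continuity, $\log Z\ge-C\sqrt L>-\delta L/4$ on all of it. Thus (4) and (5) hold at $t=x$.

*Step 3: mass at scale $1/\Omega$.* For $q\in\{d+1,d+2\}$, consider the probability density
$$
F_q(w)=\int\Omega^d\psi_q\big(\Omega(y-x-w)\big)\,\mathrm d\nu_x(y).
$$
Apply (4) to the integrand. We have $|V_x(y)|\le C(|w|+|y-x-w|)$, and $|v|\,\Omega^d\psi_q(\Omega v)\le C/\Omega$ for $|v|>1$. Therefore
$$
|\nabla F_q(w)|\le C(1+|w|)F_q(w)+C/\Omega .
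$$
So $\log(F_q+1/\Omega)$ is Lipschitz on each fixed ball, uniformly in $L$. By (5), $F_q$ has mass between $1/2$ and $1$ on some fixed ball about the origin. Hence $c\le F_q(0)\le C$ for large $L$.

*Step 4: the limit.* Let $\mu_L$ be $\Omega^d$ times the image of $\nu_x$ under $y\mapsto\Omega(y-x)$. Step 3 says that $\mu_L(\psi_{d+1})\le C$ and $\mu_L(\psi_{d+2})\ge c$. Along a subsequence, $\mu_L$ converges vaguely to a tempered measure $\mu$. The integrals of all continuous functions that are $o(\psi_{d+1})$ at infinity also converge, so $\mu\ne0$.

For a Schwartz function $f\in\mathcal B$, apply (4) to $\Omega^{d-1}f(\Omega(\cdot-x))$:
$$
|\mu_L(\nabla f)|\le C\Omega^{-2}\int|v||f(v)|\,\mathrm d\mu_L(v)+e^{-\delta L/3}\to0 .
$$
Thus $\xi_i\hat\mu=0$ on the open unit ball for every $i$, so $\hat\mu=c_0\delta_0$ there. Testing against translates of $\varphi$ shows that $c_0>0$. By (F3), $\mu/c_0\in\mathcal M$.

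It follows that $\operatorname{supp}\mu$ meets $E$ and has at least $\sigma(R)$ points in $(0,R)^d$. Both sets are open, and every point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_L=\Omega(\operatorname{supp}Q-x)$. So $\operatorname{supp}\mu_L$ eventually has both properties, which is a contradiction. ∎

### B.2 Gluing Local Rules

Partition $\mathbb R^d$ into cubes $A_j$ of side $L^{3/8}$. Let $A_j^+$ be the concentric open cube of side $L^{3/8}+2L^{1/4}$, and let $U_j$ be the value of $U$ at the centre. For $\ell\in[L/2,L]$, put $J_\ell=\{j:U_j\le\ell\}$. The cubes indexed by $J_\ell$ lie within distance $O(\sqrt L)$ of the origin, so
$$
\#J_\ell\le L^C,\qquad|A_j^+|\sim|A_j|,\qquad U=U_j+O(L^{7/8})\ \text{ on }A_j^+\quad(j\in J_\ell).\tag{6}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, let $L$ be large, and let $X$ be a finite set. Suppose that for each $j\in J_\ell$ there are $\Omega_j\in[1,L]$ and $\mu_j\in\mathcal M_{\Omega_j}$ with $\operatorname{supp}\mu_j\cap A_j^+\subset X$. Then some probability measure $Q$ on $X$ satisfies*
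$$
D_P(Q)\le e^{o(L)}\Big(e^{-\ell}+\max_{j\in J_\ell}e^{-U_j-\pi\Omega_j}\Big),\tag{7}
$$
*where the term $o(L)$ depends only on $P$ and the kernel.*

*Proof.* Let $\chi_j$ be the convolution of $1_{A_j}$ with the density of $\mathcal N(0,L^{-3/4}\mathrm{Id})$. These functions are entire, and on $\mathbb R^d$ they form a partition of unity. They satisfy $|\chi_j(x+iy)|\le e^{L^{3/4}}\chi_j(x)$ for $|y|\le1$. Outside $A_j^+$ we have $\chi_j\le\zeta:=2d\,e^{-L^{5/4}/2}$.

Let $u$ be as in (3), let $j\in J_\ell$, and put $v=\chi_ju$. Fix $r<1/2$. Shifting the contour of integration, and using (3) and (6), gives
$$
|\partial^\alpha\hat v(\xi)|\le C_r\,e^{o(L)}e^{-U_j-2\pi r|\xi|}\qquad(|\alpha|\le d+1).
$$
Let $\theta$ be a smooth even cutoff that equals $1$ for $|\xi|\le\Omega_j-\frac12$ and $0$ for $|\xi|\ge\Omega_j$, with derivatives bounded independently of $\Omega_j$. Define $v'$ by $\widehat{v'}=(1-\theta)\hat v$. Then
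$$
|v'(x)|\le C_r\,e^{o(L)}e^{-U_j-2\pi r\Omega_j}\,\psi_{d+1}(x).
$$
Now $v-v'\in\mathcal B_{\Omega_j}$ and $\mu_j(\psi_{d+1})=1$. Since $\Omega_j\le L$ and $r<1/2$ is arbitrary,
$$
\Big|\mu_j(\chi_ju)-\int\chi_ju\Big|\le e^{o(L)}e^{-U_j-\pi\Omega_j}.
$$

Two truncation errors remain. First, restricting $\mu_j$ to $A_j^+$ changes $\mu_j(\chi_ju)$ by at most $\zeta\mu_j(|u|)\le C\zeta$. Second, $\sum_{j\notin J_\ell}\chi_j\le\zeta$ on $\{U\le\ell-CL^{7/8}\}$, and by (3) the integral of $|u|$ outside this set is at most $e^{-\ell+o(L)}$.

The measure $Q'=\sum_{j\in J_\ell}1_{A_j^+}\,\chi_j\,p\,\mu_j$ is positive and supported on $X$. Summing the errors over $j$ gives
$$
|Q'(1)-1|\le\eta,\qquad|Q'(S_Ph)|\le\eta\quad\text{whenever }\|h\|_{\mathcal H(\kappa')^d}\le1,
$$
where $\eta$ has the form of the right side of (7). If $\eta\le1/2$, take $Q=Q'/Q'(1)$.

If $\eta>1/2$, take a point mass in $X\cap A_j^+$ for some $j\in J_\ell$. This set is non-empty, because $A_j^+$ contains a translate of a bounded unavoidable set. The point mass has KSD at most $L^C\le2\eta L^C$. ∎

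### B.3 Finitely Many Shapes of Hole

The last step of the next proof is a familiar duality argument for positive quadrature; compare Mhaskar et al. (2001). The first two steps supply the sharp constant.

**Lemma 3.** *For each $\tau'\in(0,\tau_d)$ there are bounded open sets $E_1,\dots,E_K$, each of volume greater than $\tau'$, with the following property. Every closed set $X$ that meets all the translates $E_i+z$, $z\in\mathbb Z^d$, supports a member of $\mathcal M$.*

*Proof.* Choose $\eta\in(0,1)$ such that $\tau'':=\tau_d(1+\eta)^{-d}>\tau'$. By (F4) and scaling, every $g\in\mathcal B_{1+\eta}$ with $\int g>0$ has $|\{g>0\}|\ge\tau''$.

*Step 1: stability.* We claim that there is $\theta>0$ such that
$$
g\in\mathcal B_{1+\eta},\quad\|g\|_1=1,\quad\int g\ge-\theta\quad\Longrightarrow\quad|\{g>0\}|>\tau'.\tag{8}
$$
Otherwise there are counterexamples $g_k$ with $\theta_k\downarrow0$. Their positive parts have integral at least $(1-\theta_k)/2$ and live on sets of volume at most $\tau'$. After translation, therefore, $g_k(0)\ge c$. By (F2), a subsequence converges locally uniformly to a non-zero real-analytic function, whose zero set is null.

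The function $g_k+2\theta_kf_0$ has positive integral. Its positivity set is contained in
$$
\{g_k>0\}\ \cup\ \big\{f_0>0,\ |g_k|\le2\theta_k\|f_0\|_\infty\big\}.
$$
The volume of the second set tends to zero by dominated convergence, since $\{f_0>0\}$ is bounded. Hence $\tau''\le\tau'$, a contradiction.

*Step 2: localisation.* Let $\psi(y)=\eta^d\psi_{d+2}(\eta y)$ and $b_1=\int|y|\psi(y)\,\mathrm dy<\infty$. Take $f\in\mathcal B$ with $\int f>0$, and put $f_x(y)=f(x+y)\psi(y)$, so that $f_x\in\mathcal B_{1+\eta}$. By Fubini's theorem,
$$
\int\Big[\int f_x+\theta\|f_x\|_1-\frac\theta{b_1}\int|y||f_x(y)|\,\mathrm dy\Big]\mathrm dx=\int f>0 .
$$
The bracket is thus positive for some $x$. For this $x$, the function $f_x/\|f_x\|_1$ belongs to
$$
\mathcal F=\Big\{g\in\mathcal B_{1+\eta}:\ \|g\|_1=1,\ \int g\ge-\theta,\ \int|y||g(y)|\,\mathrm dy\le\frac{b_1(1+\theta)}\theta\Big\}.
$$

The moment bound upgrades locally uniform convergence in $\mathcal F$ to convergence in $L^1$. So $\mathcal F$ is compact by (F2), and so is $\mathcal F'=\{g(\cdot-t):g\in\mathcal F,\ t\in[0,1]^d\}$.

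By (8), each member of $\mathcal F'$ is positive on the closure of a bounded open set of volume greater than $\tau'$. Positivity on a compact set is an open condition, so finitely many such sets $E_1,\dots,E_K$ serve for all of $\mathcal F'$. Write $x=z+t$ with $z\in\mathbb Z^d$ and $t\in[0,1]^d$. Since $\psi>0$, we conclude that $f$ is positive on some $E_i+z$.

*Step 3: duality.* Let $X$ be as in the statement. By Step 2, any $f\in\mathcal B$ with $f\le0$ on $X$ has $\int f\le0$. So $f|_X\mapsto\int f$ is a well-defined positive functional on the restrictions of those $f\in\mathcal B$ that are $O(\psi_{d+1})$.

This space contains $\psi_{d+1}$. By the M. Riesz extension theorem, the functional extends to a positive functional on all continuous $O(\psi_{d+1})$ functions on $X$. On compactly supported functions, the extension is given by a Radon measure $\mu$ on $X$, with $\mu(\psi_{d+1})\le1$.

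A Schwartz function differs from a compactly supported one by at most an arbitrarily small multiple of $\psi_{d+1}$. Hence $\mu(f)=\int f$ for every Schwartz $f\in\mathcal B$, and $\mu\in\mathcal M$ by (F3). ∎

### B.4 Proof of Part (i) of Theorems 1–3

**Theorem 3(i).** Take $\ell=L$ and $\Omega_j=1+(L-U_j)/\pi$. Since $\sigma(R)\le\rho_dR^d$, scaling and translation provide $\mu_j\in\mathcal M_{\Omega_j}$ with at most $\rho_d\Omega_j^d|A_j^+|$ support points in $A_j^+$. By (6), the total number of these points over $j\in J_L$ is at most $(1+o(1))\rho_dN_d(L)$. By Lemma 2 they reach level $L$. ∎

For random states $X=\{x_1,\dots,x_n\}$, fix $\delta\in(0,1/2)$ and put $\ell=(1-\delta)L$. Take the sets $E_i$ from Lemma 3 with $\tau'=(1-\delta/2)\tau_d$.

For $j\in J_\ell$ and $\Omega\in[1,L]$, say that $(j,\Omega)$ *fails* if $X$ misses some set $(E_i+z)/\Omega$ that is contained in $A_j^+$. There are at most $C\Omega^d|A_j^+|$ such sets.

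If $(j,\Omega)$ does not fail, Lemma 3 applies to the closed set $\Omega\,(X\cup(\mathbb R^d\setminus A_j^+))$. After scaling, it yields $\mu_j\in\mathcal M_\Omega$ with $\operatorname{supp}\mu_j\cap A_j^+\subset X$, as Lemma 2 requires. Note also that $L-U=(1+o(1))(L-U_j)$ on $A_j^+$, by (6).

**Theorem 2(i).** Write $N=N_d(L)$, so that
$$
n_0(L)\,\Pi_{L,d}(\mathrm dx)=\tau_d^{-1}\pi^{-d}(\log N)\,(L-U)_+^d\,\mathrm dx .
$$
Take $\Omega_j=(1-\delta)(L-U_j)/\pi$. The expected number of states in a set $(E_i+z)/\Omega_j\subset A_j^+$ is at least
$$
(1-o(1))(1-\delta/2)(1-\delta)^{-d}\log N\ge(1+\delta/3)\log N .
$$
There are $O(N)$ such sets in all, so with probability $1-O(N^{-\delta/3})$ no pair $(j,\Omega_j)$ fails. Since $U_j+\pi\Omega_j\ge(1-\delta)L$, Lemma 2 then gives $D_P(P_n^\star)\le e^{-(1-\delta)L+o(L)}$. As $\delta$ is arbitrary, the result follows. ∎

**Theorem 1(i).** For use in Corollary 1, we assume only the following two conditions. Both hold in the setting of the theorem, with $\gamma=1$.

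- **(S1)** The conditional law of each state, given its predecessors, dominates $\gamma\,\Pi_{L,d+1}$, where $\gamma n\ge(1-o(1))\,n_m(L)$.
- **(S2)** $\mathbb E(1+\min_i|x_i|)^q\le e^{o(L)}$ for every fixed $q$.

By (S1), a set $H$ is missed with probability at most $\exp\{-\gamma n\Pi_{L,d+1}(H)\}$. Also,
$$
n_m(L)\,\Pi_{L,d+1}(\mathrm dx)=(mc_d/\tau_d)\,(L-U)_+^{d+1}\,\mathrm dx .
$$
For $j\in J_\ell$ and integers $1\le k\le L$, a union bound followed by (1) gives
$$
\mathbb P\{(j,k)\text{ fails}\}\le L^C\exp\Big\{-(1-\delta)\,\frac{mc_d(L-U_j)^{d+1}}{k^d}\Big\}\le L^Ce^{-(1-\delta)m(L-U_j-\pi k)}.\tag{9}
$$

Let $\mathcal G$ be the event that no pair $(j,1)$ fails. The first bound in (9) gives $\mathbb P(\mathcal G^c)\le e^{-cL^2}$. We always have $D_P(P_n^\star)\le C(1+\min_i|x_i|)^C$. By (S2) and Cauchy–Schwarz, $\mathcal G^c$ therefore contributes at most $e^{-cL^2}$ to $\mathbb E[D_P(P_n^\star)^m]$.

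On $\mathcal G$, let $\Omega_j$ be the largest integer $k\le L$ for which $(j,k)$ does not fail. If $\Omega_j=k<\lfloor L\rfloor$, then $(j,k+1)$ fails. By (9),
$$
\mathbb E\big[1_{\mathcal G}\,e^{-m(U_j+\pi\Omega_j)}\big]\le e^{-mL}+L^C\sum_{1\le k<\lfloor L\rfloor}e^{-m(U_j+\pi k)}\,e^{-(1-\delta)m(L-U_j-\pi k)}\le L^Ce^{-(1-\delta)mL}.
$$
Raise (7) to the power $m$ and bound the maximum over $j$ by a sum. This gives $\mathbb E[D_P(P_n^\star)^m]\le e^{-(1-\delta)mL+o(L)}$, and $\delta$ is arbitrary. ∎

### B.5 Proof of Parts (ii) and (iii) of Theorems 1–3

In each theorem, let $\bar n$ be the stated sample size and $\bar\Pi$ the stated optimal distribution. In Theorem 3, let $\Pi$ be the empirical distribution of the states. We shall show that reaching level $L$ implies
$$
\sum_I\big(\bar n\,\bar\Pi(I)-n\,\Pi(I)\big)_+=o(\bar n).\tag{10}
$$
Part (ii) is immediate from (10). Part (iii) follows from the identity
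$$
\sum_I|\bar n\bar\Pi(I)-n\Pi(I)|=2\sum_I(\bar n\bar\Pi(I)-n\Pi(I))_++n-\bar n .
$$

Fix a small $\delta>0$. Write $U_I=\sup_IU$, and call a cell *inner* if $U_I\le(1-3\delta)L$. For an inner cell put
$$
t_I=(1-2\delta)L-U_I\ge\delta L .
$$
Only $O(L^{d/2})$ cells meet $\{U\le L\}$, and $U$ oscillates by $O(\sqrt L)$ on each. So replacing $(L-U)_+^a$ by $t_I^a$ on inner cells, and by zero elsewhere, changes this function by at most $C\delta N_a(L)$ in $L^1$ for large $L$. Here $C$ does not depend on $\delta$. It therefore suffices to prove the corresponding lower bounds on inner cells and then let $\delta\downarrow0$.

**Theorem 3.** Fix $R$. For an inner cell, let $\Omega=t_I/\pi$. For large $L$ and every $x\in I$,
$$
D_P(P_n^\star)<e^{-(1-\delta)L}\le e^{-U(x)-\pi\Omega-\delta L}.
$$
Here and below we apply Lemma 1 with $\delta/7$ in place of $\delta$. It shows that every cube $x+(0,R/\Omega)^d$ with $x\in I$ contains at least $\sigma(R)$ states. Packing such cubes into $I$ gives
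$$
n\Pi(I)\ge\lfloor\Omega/R\rfloor^d\sigma(R)=(1-o(1))\,\frac{\sigma(R)}{R^d}\,\frac{t_I^d}{\pi^d}.
$$
Choosing $R$ with $\sigma(R)/R^d$ arbitrarily close to $\rho_d$ proves (10). ∎

For the other two theorems, use (F4) to choose a bounded unavoidable set $E\ni0$ with $|E|\le(1+\delta)\tau_d$. The set $I'=\{x:x+E/\Omega\subset I\}$ lies in $I$ and has volume $1-O(1/\Omega)$. For any probability measure $\Pi$, Fubini's theorem gives
$$
\int_{I'}\Pi(x+E/\Omega)\,\mathrm dx\le\Pi(I)\,|E|\,\Omega^{-d}.\tag{11}
$$

**Theorem 1.** We first recall a standard spectral bound for reversible chains (compare Aldous and Fill, 2002, Chapter 3). Let $H$ be a set with $\Pi(H)=w\le1/2$. Let $T$ be the transition operator, multiplied on both sides by $1_{H^c}$. It is self-adjoint on $L^2(\Pi)$, and $\langle1_{H^c},T1_{H^c}\rangle\ge1-2w$.

Let $k\in\{n-1,n\}$ be even. Jensen's inequality for the spectral measure of $T$ gives
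$$
\mathbb P\{x_1,\dots,x_n\notin H\}\ge\langle1_{H^c},T^k1_{H^c}\rangle\ge(1-w)\Big(\frac{1-2w}{1-w}\Big)^k\ge\Big(1-\frac w{1-w}\Big)^{n+1}.\tag{12}
$$

For an inner cell, let $\Omega=dt_I/\{(d+1)\pi\}$, which lies in $[\delta L/7,L]$. By (11), there is $x\in I$ such that $H=x+E/\Omega$ has
$$
\Pi(H)\le(1+o(1))\,\Pi(I)\,|E|\,\Omega^{-d}.
$$
In particular $\Pi(H)\to0$. Lemma 1 bounds the KSD from below on the event that $H$ is missed. Together with (12), this gives, for large $L$,
$$
e^{-m(1-\delta)L}\ge\mathbb E[D_P(P_n^\star)^m]\ge\exp\Big\{-m(U_I+\pi\Omega+\delta L)-(1+o(1))\frac{(n+1)\,\Pi(I)\,|E|}{\Omega^d}\Big\}.
$$
Rearranging and using (1),
$$
(1+o(1))(n+1)\,\Pi(I)\,|E|\ge m\,\Omega^d(t_I-\pi\Omega)=mc_d\,t_I^{d+1},
$$
uniformly over inner cells. Since $|E|\le(1+\delta)\tau_d$, this proves (10). ∎

**Theorem 2.** Write $N=N_d(L)$ and $\Omega_I=t_I/\pi$. Call an inner cell *deficient* if
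$$
n\,\Pi(I)\,|E|\le(1-\delta)\,\Omega_I^d\log N .
$$
Each cell contributes $O(L^d\log N)$ to (10). So it suffices to show that there are $o(L^{d/2})$ deficient cells. Suppose instead that there are at least $cL^{d/2}$ of them along a subsequence.

In a deficient cell, (11) and Markov's inequality show that
$$
n\,\Pi(x+E/\Omega_I)\le(1-\delta/2)\log N
$$
for all $x$ in a subset of $I'$ of volume at least $\delta/3$. A maximal $2\operatorname{diam}(E)/\Omega_I$-separated family of such $x$ has at least $cL^d$ members. Collecting these over the deficient cells gives at least $cN$ disjoint sets $H=x+E/\Omega_I$. After discarding half of them, we may also assume that each has $\Pi(H)\le C/N$.

Each remaining set is missed with probability $(1-\Pi(H))^n\ge N^{-1+\delta/3}$. For disjoint sets, these events are pairwise negatively correlated. The number of missed sets therefore has mean tending to infinity and variance at most its mean.

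By Chebyshev's inequality, some set is missed with probability tending to one. On that event Lemma 1 gives $D_P(P_n^\star)\ge e^{-(1-\delta)L}$. This contradicts reaching level $L$ in probability. ∎

### B.6 Proof of Corollary 1

(a) The set $\{U<L\}$ has diameter $O(\sqrt L)$, so the proposal density between any two of its points is at least $cL^{-d/2}$. The density $\varpi$ of $\Pi_{L,d+1}$ is at most $CL^{-d/2}$. The acceptance probability of a move to $y$ is at least $\varpi(y)/\sup\varpi$. Hence the transition kernel dominates $\gamma\,\Pi_{L,d+1}$, with $\gamma>0$ independent of $L$. So (S1) holds for $n\ge n_m(L)/\gamma$. Condition (S2) holds because the chain stays in $\{U<L\}$.

(b) For any fixed $R$, we have $\Pi_{L,d+1}\{|x|\le R+\sqrt d\}\to0$. So (10) gives $n\,\Pi\{|x|>R\}\ge(1-o(1))\,n_m(L)$. Letting $R\to\infty$ proves the first claim.

The Student density is at least $cL^{-(d+\alpha)/2}$ on $\{U<L\}$, which gives (S1) with $\gamma=cL^{-\alpha/2}$. The minimum norm among more than $q/\alpha$ independent Student samples has a finite $q$th moment, which gives (S2).

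(c) Fix a small $\delta>0$ and a bounded unavoidable set $E$. Take $\Omega=\delta L$ and $x$ with $U(x)=(1-6\delta)L$. If the states miss $H=x+E/\Omega$, then Lemma 1 gives $D_P(P_n^\star)\ge e^{-(1-\delta)L}$. Reaching level $L$ in probability thus requires $n\Pi(H)\ge1-o(1)$. For either marginal law, $\Pi(H)\le e^{-(1-6\delta)L+o(L)}$, and $\delta$ is arbitrary. Finally, reaching level $L$ in mean implies reaching it in probability, by Markov's inequality. ∎

## C Explicit Calculation of the Constants

This appendix proves Proposition 1. The lower bound on $\rho_d$ adapts the known linear programming argument (Yudin, 1997; Cohn and Elkies, 2003) to weighted nodes in a cube.

**Lattices.** Let $\Gamma$ be a lattice whose dual $\Gamma^*$ has minimal distance $1$. By Poisson summation and (F3), $\operatorname{covol}(\Gamma)\sum_{x\in\Gamma}\delta_x\in\mathcal M$.

Averaging over translates gives $\sigma(R)\le R^d\operatorname{covol}(\Gamma^*)$, and so $\rho_d\le v_d/\Delta_d^{\rm lat}$. An unavoidable set meets every translate of $\Gamma$, so its volume is at least $\operatorname{covol}(\Gamma)$. Taking $\Gamma=\mathbb Z^d$ gives $\tau_d\ge1$. By (F4), $\tau_d<\infty$.

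**Linear programming.** We take $\Delta_d^{\rm LP}=v_d\inf g(0)/\hat g(0)$. The infimum is over real, even Schwartz functions with $g(\xi)\le0$ for $|\xi|\ge1$, $\hat g\ge0$ and $\hat g(0)>0$. Fix such a $g$.

Let $\mu\in\mathcal M$ attain $\sigma(R)$, and let $\mu_R$ be its restriction to $(0,R)^d$, with total mass $W$. Integrating the identity $\varphi*\mu=\int\varphi$ over the cube gives $W=R^d+O(R^{d-1})$. For a real, even Schwartz function $u$, the mass bound in (F3) gives
$$
\mathcal I(u):=\int u\,|\hat\mu_R|^2=\iint\hat u(x-y)\,\mathrm d\mu_R(x)\,\mathrm d\mu_R(y)=\int(\hat u*\mu)\,\mathrm d\mu_R+O(R^{d-1}).
$$

Given $\epsilon>0$, choose an even smooth cutoff $\theta$, compactly supported in the open unit ball, with $\theta(0)=1$ and $g\le g\theta+\epsilon e^{-|\xi|^2}$. Then $\widehat{g\theta}*\mu\equiv g(0)$. Keeping only the diagonal terms of $\mathcal I(g)$ and applying Cauchy–Schwarz,
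$$
\hat g(0)\,\frac{W^2}{\sigma(R)}\le\mathcal I(g)\le g(0)\,W+C\epsilon R^d+O_\epsilon(R^{d-1}).
$$
Letting $R\to\infty$ and then $\epsilon\to0$ gives $\rho_d\ge\hat g(0)/g(0)$. Hence $\rho_d\ge v_d/\Delta_d^{\rm LP}$.

**Dimensions 8 and 24.** Viazovska (2017) and Cohn et al. (2017) construct radial Schwartz functions with $g(0)=\hat g(0)=1$, $\hat g\ge0$, and $g\le0$ outside the ball of radius $\sqrt2$ for $d=8$ and radius $2$ for $d=24$. After rescaling, these give $\rho_8\ge2^{-4}$ and $\rho_{24}\ge2^{-24}$. The $E_8$ and Leech lattices give the matching upper bounds.

**Dimension 1.** Take $g=u*u$, where $u$ is smooth, even, supported in $[-\frac12,\frac12]$, and close in $L^2$ to the indicator of that interval. This gives $\rho_1\ge1$, and the lattice $\mathbb Z$ gives equality.

Finally, $f(x)=\cos^2(\pi x)/(\frac14-x^2)$ belongs to $\mathcal B$ by the Paley–Wiener theorem. Its zero set is $\mathbb Z+\frac12$, which supports a member of $\mathcal M$, so $\int f=0$.

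Suppose that $\mu\in\mathcal M$ gives no mass to $(-\frac12-\epsilon,\frac12+\epsilon)$. For $|t|<\epsilon$, the function $f(\cdot-t)$ is non-positive on $\operatorname{supp}\mu$ and has $\mu$-integral zero. So $\operatorname{supp}\mu\subset t+\mathbb Z+\frac12$ for all such $t$, which forces $\mu=0$, a contradiction. The interval is therefore unavoidable for every $\epsilon>0$, and $\tau_1=1$. ∎
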